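\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\ND}{{\mathbb{N}^D}}
\newcommand{\F}{\mathcal{F}(\mathbb{N}^D)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SPP}{\mathrm{SPP}}

\title{Self-Consistency of the Stochastic Patching Process\\ via a Random Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stochastic Patching Process (SPP) covers a finite array with random,
possibly overlapping rectangles. Its main theorem says that it is
self-consistent and extends uniquely to the infinite array. The existing proof
treats the number and the positions of the patches separately, through six
boundary cases and an induction, and then invokes the Kolmogorov extension
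theorem. We replace this by one observation: the intensity with which SPP
produces a rectangle is the probability that the rectangle is a block of a grid
cut by independent coin tosses. Self-consistency then amounts to the fact that
the cells of a grid are disjoint, and the infinite process can be written down
explicitly. The proof covers every dimension and all parameter values. The same
grid gives the expected volume of the patches and the extension theorem for the
continuous version of SPP.
\end{abstract}

%==========================================================
\section{Introduction}
%==========================================================

Random families of rectangles serve as priors for relational data, where a
rectangle stands for a group of rows interacting with a group of
columns~\cite{kemp,roy}. An observed array is usually part of a larger one, so
such a prior should be self-consistent: sampling on a large array and keeping a
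sub-array should have the same law as sampling on the sub-array.

Fan, Li, Wang, Wang and Chen~\cite{spp} introduced the Stochastic Patching
Process (SPP) and proved that it is self-consistent and has a unique extension
to $\ND$ (Section~4.3 and Theorem~3 of their paper). The difficulty is that SPP
has special rules at the boundary of the array, and restriction moves the
boundary. Their proof enlarges the array one column at a time. It compares the
numbers of nonempty patches in two cases, compares the conditional positions of
a patch in four cases, recombines the two laws, and applies the Kolmogorov
extension theorem.

We explain the boundary rules instead of checking them. Cut each axis of $\ND$
by independent coin tosses and look at the resulting grid through a finite
window. A block needs a cut at each of its ends, except where the edge of the
window supplies that end. These are exactly the rules of SPP. Since the grid
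does not depend on the window, one construction serves all windows at once.

The proof has three steps: (1) the patch intensities of SPP are block
probabilities of the grid; (2) the grid defines a process on $\ND$ whose
restrictions are SPPs; (3) the theorem follows by taking laws. There is no
induction on the array, no case analysis of how one array sits in another, no
normalizing constant to compute, and no extension theorem for projective
systems. Beyond basic measure theory, we use only the coloring and superposition
of Poisson processes on an interval. Section~\ref{sec:sc} contains the whole
proof, and Section~\ref{sec:app} gives two further uses of the grid.

%==========================================================
\section{Preliminaries}
%==========================================================

\subsection{Stochastic Partition Processes}

The infinite relational model~\cite{kemp} and the Mondrian process~\cite{roy}
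divide a space into disjoint blocks. SPP and its continuous version, the
Rectangular Bounding Process (RBP)~\cite{rbp}, place rectangles independently.
The self-consistency argument for RBP follows the same plan as that
of~\cite{spp}, and the survey~\cite{survey} records the result. We know of no
other proof for either process.

Two ideas used below are borrowed. The first is to generate a Poisson process of
shapes on the whole space and observe it through a window. This is the Boolean
model of stochastic geometry~\cite{hug}, in which cells of a Poisson hyperplane
tessellation are a classical choice of shapes~\cite{matheron,serra}. The second
is to explain self-consistency by independent clocks, as Balog et
al.~\cite{balog} do for the Mondrian process. Our contribution is to recognize
the definition of SPP, boundary rules included, in the blocks of a grid.

\subsection{Projective Limit}\label{sub:limit}

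Fix a dimension $D\ge1$ and a budget $\tau>0$. A \emph{box} is a product of $D$
nonempty intervals of $\mathbb{N}$, finite or infinite. There are countably many
boxes. The finite ones are the \emph{sub-arrays}, and they form the family $\F$.
We write $S_X$ for the number of entries of $X$.

As in~\cite{spp}, a \emph{partition} of $X\in\F$ is a finite list of patches,
which may overlap and need not cover $X$. We record it as
$\{(t_k,\Box_k)\}_{k=1}^K$, where $K\ge0$, each $\Box_k\subseteq X$ is a box,
and $0<t_1<\dots<t_K\le\tau$. It is equivalent to record the \emph{costs}
$m_k=t_k-t_{k-1}$, with $t_0=0$. The set $\Omega_X$ of partitions is a countable
disjoint union of simplices, and $\mathcal{B}_X$ is its Borel $\sigma$-algebra.

The restriction to $X$ of any set $\boxplus$ of timed boxes is
\[
  \boxplus|_X=\{(t,C\cap X):(t,C)\in\boxplus,\ C\cap X\ne\emptyset\}.
\]
For $X\subseteq Y$ in $\F$, this defines a measurable projection
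$\pi_{Y,X}:\Omega_Y\to\Omega_X$. The surviving patches keep their time points,
as in Proposition~2 of~\cite{spp}, and their costs are the gaps between these
time points.

The \emph{projective limit} $\Omega_\ND$ consists of the families
$(\boxplus_X)_{X\in\F}$ with $\boxplus_X\in\Omega_X$ and
$\pi_{Y,X}(\boxplus_Y)=\boxplus_X$ whenever $X\subseteq Y$. Its $\sigma$-algebra
$\mathcal{B}_\ND$ is generated by the coordinate maps
$\pi_X:\Omega_\ND\to\Omega_X$.

\subsection{Poisson Clocks}

A \emph{clock of intensity} $r\in[0,\infty)$ is a homogeneous Poisson process on
$(0,\tau]$, that is, a set of $\mathrm{Poisson}(r\tau)$ many \emph{i.i.d.}
uniform time points.

\begin{theorem}[Sections 5.1 and 2.2 in~\cite{kingman}]\label{thm:poisson}
\leavevmode
\begin{enumerate}
\item[(a)] (Coloring) Give each point of a clock of intensity $r$ one of
finitely many colors, independently, using color $i$ with probability $p_i$. The
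color classes are independent clocks of intensities $rp_i$.
\item[(b)] (Superposition) Countably many independent clocks of intensities
$r_i$ are almost surely pairwise disjoint. If $\sum_i r_i<\infty$, their union
is a clock of intensity $\sum_i r_i$.
\end{enumerate}
\end{theorem}

%==========================================================
\section{Stochastic Patching Process}\label{sec:spp}
%==========================================================

We recall the definition from Section~3 of~\cite{spp}, in the coordinates of
$\ND$. Fix $\theta\in[0,1]$ and read $0^0$ as $1$. Let
$X=\prod_{d=1}^D[p_d,q_d]\in\F$. A sample from $\SPP(X,\tau)$ is obtained as
follows.
\begin{enumerate}
\item Take $\mathrm{Poisson}(\tau S_X)$ many candidate patches.
\item Independently for each candidate and each dimension $d$, choose a side:
  \begin{enumerate}
  \item Draw a starting point $a_d$ uniformly from $[p_d,q_d]$.
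  \item Keep the side with probability $(1-\theta)^{\mathbf{1}[a_d>p_d]}$, and
  otherwise make it empty.
  \item If it is kept, let it be $[a_d,b_d]$, where $b_d\in[a_d,q_d]$ is chosen
  with probability $\theta^{b_d-a_d}(1-\theta)^{\mathbf{1}[b_d<q_d]}$.
  \end{enumerate}
  A candidate is the product of its sides.
\item Let $\Box_1,\dots,\Box_{K_\tau}$ be the nonempty candidates. Draw $K_\tau$
independent uniform points of $(0,\tau]$, sort them as
$t_1<\dots<t_{K_\tau}$, and return $\{(t_k,\Box_k)\}_{k=1}^{K_\tau}$.
\end{enumerate}
We denote the law of the output by $P^X_\boxplus$. Step~2(c) is the truncated
geometric law of the side-length $l^{(d)}=b_d-a_d+1$ in~\cite{spp}. The rates
$\omega_k=m_k/S_{\Box_k}$ used there are functions of the partition, so they
need no separate treatment.

%==========================================================
\section{Self-Consistency}\label{sec:sc}
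%==========================================================

Independently for each of the $D$ axes and each $i\in\mathbb{N}$, cut the link
between $i$ and $i+1$ with probability $1-\theta$. The cuts break each axis into
intervals. The products of these intervals, one from each axis, are the
\emph{cells} of the grid. They are disjoint boxes that cover $\ND$. The
\emph{blocks} of $X\in\F$ are the nonempty intersections of cells with $X$. For
boxes $C\subseteq\ND$ and $\Box\subseteq X$, put
\[
  \mu(C)=P(C\text{ is a cell}),\qquad
  \mu_X(\Box)=P(\Box\text{ is a block of }X).
\]
The grid serves only to define these numbers, which will be the intensities of
independent clocks.

\subsection{Intensity of Nonempty Patches}

\begin{proposition}\label{prop:finite}
Under $\SPP(X,\tau)$, the sets of time points $\{t_k:\Box_k=\Box\}$, indexed by
the boxes $\Box\subseteq X$, are independent clocks of intensities
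$\mu_X(\Box)$.
\end{proposition}

\begin{proof}
The box $\Box=\prod_d[a_d,b_d]$ is a block of $X$ exactly when, on every axis,
the link just before $a_d$ is cut (not required if $a_d=p_d$), the $b_d-a_d$
links inside $[a_d,b_d]$ are uncut, and the link just after $b_d$ is cut (not
required if $b_d=q_d$). Hence
\[
  \mu_X(\Box)=\prod_{d=1}^D
  \underbrace{(1-\theta)^{\mathbf{1}[a_d>p_d]}}_{\text{Step 2(b)}}\;
  \underbrace{\theta^{b_d-a_d}(1-\theta)^{\mathbf{1}[b_d<q_d]}}_{\text{Step 2(c)}}.
\]
Step~2(a) selects the corner $(a_1,\dots,a_D)$ with probability $1/S_X$, so a
candidate equals $\Box$ with probability $\mu_X(\Box)/S_X$.

Given $K_\tau$, the patches in Step~3 are \emph{i.i.d.} and independent of the
time points. The output therefore has the same law if every candidate receives
its own uniform time point and the nonempty ones are then sorted by time. The
time points of all candidates form a clock of intensity $S_X$. Color each by its
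candidate, with ``empty'' as one color, and apply Theorem~\ref{thm:poisson}(a).
\end{proof}

\subsection{Patches on the Infinite Array}

Give every box $C\subseteq\ND$ an independent clock $T_C$ of intensity $\mu(C)$,
and define
\[
  \boxplus=\{(t,C):C\text{ a box},\ t\in T_C\}.
\]

\begin{proposition}\label{prop:infinite}
For every $X\in\F$, the restriction $\boxplus|_X$ lies in $\Omega_X$ almost
surely and has law $P^X_\boxplus$.
\end{proposition}

\begin{proof}
A box $\Box\subseteq X$ is a block of $X$ exactly when some cell $C$ satisfies
$C\cap X=\Box$. Cells are disjoint, so at most one does. By countable
additivity,
\begin{equation}\label{eq:key}
  \sum_{C:\,C\cap X=\Box}\mu(C)=\mu_X(\Box).
\end{equation}
The time points of $\Box$ in $\boxplus|_X$ form the set
$\bigcup_{C:\,C\cap X=\Box}T_C$. By Eq.~\eqref{eq:key} and
Theorem~\ref{thm:poisson}(b), this is a clock of intensity $\mu_X(\Box)$.
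Different boxes $\Box$ use disjoint families of clocks $T_C$, so these finitely
many unions are independent. They are almost surely finite and pairwise
disjoint, so $\boxplus|_X\in\Omega_X$. A partition is determined by the time
points of each box, and Proposition~\ref{prop:finite} identifies the law.
\end{proof}

\subsection{Self-Consistency of SPP}\label{sub:main}

\begin{theorem}[Section 4.3 and Theorem 3 in~\cite{spp}]\label{thm:main}
Let $D\ge1$, $\tau>0$ and $\theta\in[0,1]$. Then
$P^Y_\boxplus\circ\pi_{Y,X}^{-1}=P^X_\boxplus$ for all $X\subseteq Y$ in $\F$.
Moreover, exactly one probability measure $P^\ND_\boxplus$ on
$(\Omega_\ND,\mathcal{B}_\ND)$ satisfies
$P^\ND_\boxplus\circ\pi_X^{-1}=P^X_\boxplus$ for all $X\in\F$.
\end{theorem}

\begin{proof}
Since $\F$ is countable, we may discard one null set and assume that
$\boxplus|_X\in\Omega_X$ for all $X$. For $X\subseteq Y$ we have
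$(C\cap Y)\cap X=C\cap X$, and so
\[
  \pi_{Y,X}(\boxplus|_Y)=\boxplus|_X .
\]
Taking laws gives the first claim, by Proposition~\ref{prop:infinite}. The same
identity says that $(\boxplus|_X)_{X\in\F}$ is a point of $\Omega_\ND$. It is
measurable because each coordinate is, and its law is the required extension.

For uniqueness, the sets $\pi_X^{-1}(A)$ with $X\in\F$ and $A\in\mathcal{B}_X$
generate $\mathcal{B}_\ND$. They are closed under finite intersection, because
any two sub-arrays lie in a third. Two extensions agree on these sets, hence
everywhere by the $\pi$--$\lambda$ theorem.
\end{proof}

%==========================================================
\section{Application to Related Results}\label{sec:app}
%==========================================================

\subsection{Expected Volume of the Patches}

The expected total volume of the patches is computed in~\cite{spp} by summing
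series over all starting points. In the grid picture, the formula says that the
blocks of $X$ tile $X$ (see Appendix).

\begin{proposition}[Proposition 1 in~\cite{spp}]\label{prop:volume}
Under $\SPP(X,\tau)$, with $l^{(d)}$ the side-lengths of a nonempty patch,
$\E(K_\tau)\prod_{d}\E(l^{(d)})=\E\sum_{k}S_{\Box_k}=\tau S_X$.
\end{proposition}

\subsection{Rectangular Bounding Process}

For RBP, a box is a product of bounded nonempty real intervals. We write these
intervals half-open and identify a box with its endpoints in $\mathbb{R}^{2D}$.
Partitions, restrictions and the projective limit are defined as in
Section~\ref{sub:limit}, using Borel sets of time points and endpoints.

Fix $\lambda>0$. For $X=\prod_d[p_d,q_d)$, let $\nu_d$ be a unit mass at $p_d$
plus $\lambda$ times Lebesgue measure on $(p_d,q_d)$. RBP draws a Poisson number
of independent boxes, with mean $\tau\prod_d[1+\lambda(q_d-p_d)]$. The $d$th
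side of a box is $[s_d,\min(s_d+\xi_d,q_d))$, where $s_d$ has law proportional
to $\nu_d$, $\xi_d$ is exponential with rate $\lambda$, and all these variables
are independent. Time points are assigned as in Step~3 of Section~\ref{sec:spp}.
Replacing the coin tosses by Poisson cuts gives the following (see Appendix).

\begin{proposition}[Proposition 3 and Theorem 1 in~\cite{rbp}]\label{prop:rbp}
The laws of RBP on the boxes of $\mathbb{R}^D$ are self-consistent, and they are
the marginals of exactly one probability measure on the projective limit.
\end{proposition}

%==========================================================
\section{Conclusion}
%==========================================================

SPP gives each rectangle an independent clock, whose intensity is the chance
that the rectangle is a block of a random grid. The single
identity~\eqref{eq:key}, which expresses the disjointness of the cells, then
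replaces the separate calculations for the number and the positions of the
patches. It also constructs the process on the infinite array directly.

\section*{Proof for Proposition~\ref{prop:volume}}

\begin{proof}
Given $K_\tau$, each patch is a candidate conditioned on all its sides being
nonempty. This conditioning keeps the sides independent, which gives the first
equality. By Proposition~\ref{prop:finite},
\[
  \E\sum_kS_{\Box_k}
  =\tau\sum_{\Box\subseteq X}\mu_X(\Box)S_\Box
  =\tau\,\E\sum_{\Box\text{ a block of }X}S_\Box
  =\tau S_X.\qedhere
\]
\end{proof}

\section*{Proof for Proposition~\ref{prop:rbp}}

We use three standard facts from Chapters 3--5 of~\cite{last}.
\begin{enumerate}
\item[(i)] Every $\sigma$-finite measure is the intensity measure of a Poisson
process, unique in law. If the total mass $M$ is finite and positive, the
process consists of $\mathrm{Poisson}(M)$ many \emph{i.i.d.} points from the
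normalized measure.
\item[(ii)] Restricting a Poisson process to a measurable set of finite
intensity and applying a measurable map gives a Poisson process. Its intensity
measure is the image of the restricted one.
\item[(iii)] (Mecke equation) If $\Pi$ is a Poisson process of intensity
$\lambda$ on $\mathbb{R}$ and $f\ge0$ is measurable, then
$\E\sum_{s\in\Pi}f(s,\Pi)=\lambda\int\E f(s,\Pi\cup\{s\})\,ds$.
\end{enumerate}

\begin{proof}
Cut each axis at the points of an independent Poisson process of intensity
$\lambda$ on $\mathbb{R}$. Cells are products of the half-open gaps between
consecutive cuts, and the blocks of $X$ are their nonempty intersections with
$X$. For a Borel set $A$ of boxes, let $\mu(A)$ and $\mu_X(A)$ be the expected
numbers of cells and of blocks of $X$ that belong to $A$.

On axis $d$, a block $J$ of $[p_d,q_d)$ begins at $p_d$ or at a cut in
$(p_d,q_d)$. It ends at the next cut or at $q_d$, whichever comes first. The
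distance from a fixed point to the next cut is exponential with rate $\lambda$,
so (iii) gives, for measurable $g\ge0$,
\[
  \E\sum_Jg(J)=\int\E\,g\bigl([s,\min(s+\xi_d,q_d))\bigr)\,\nu_d(ds).
\]
The axes are independent, so $\mu_X$ is the product of these one-dimensional
measures. It thus has mass $\prod_d[1+\lambda(q_d-p_d)]$ and is proportional to
the law of one RBP box. Assigning time points before sorting, as in
Proposition~\ref{prop:finite}, we see from (i) that RBP on $X$ is the Poisson
process of timed boxes with intensity measure $dt\otimes\mu_X$,
$t\in(0,\tau]$.

The map $C\mapsto C\cap X$ is a bijection from the cells meeting $X$ to the
blocks of $X$. It therefore sends $\mu$, restricted to the boxes meeting $X$, to
the finite measure $\mu_X$. In particular $\mu$ is $\sigma$-finite. Let
$\boxplus$ be a Poisson process with intensity measure $dt\otimes\mu$. By (ii),
$\boxplus|_X$ is an RBP on $X$ for every $X$. Outside one null set,
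$\boxplus|_X\in\Omega_X$ holds for all the cubes $X=[-n,n)^D$, and hence for all
boxes $X$. The rest of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\end{document}
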